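# Limit Laws for Maximum Likelihood Support Estimation in Subanalytic and Star-Shaped Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We estimate the support $A_0$ of a uniform sample by the smallest set $\hat A_n$ of a given class that covers the sample. Schreiber studied the limit law of $n(\lambda(A_0)-\lambda(\hat A_n))$ for star-shaped classes under a restrictive Lipschitz condition. We show that for semialgebraic and globally subanalytic classes the rate $1/n$ by itself implies a limit law. Under a compactness condition ensuring that $\hat A_n$ exists, and with ties broken lexicographically, $n\lambda(A_0\Delta\hat A_n)$ is tight if and only if it converges in distribution. The estimator is then asymptotically equal, in total variation, to a random definable curve evaluated at $n$. For general star-shaped classes we replace the Lipschitz condition by tightness, uniform integrability and the existence of a pointwise tangent class. An example shows that Schreiber's theorem also needs a condition of the last kind.*

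**Keywords:** *support estimation, Poisson process, subanalytic sets, o-minimality*

## 1 Introduction and main results

Consider independent random vectors $Z_1,Z_2,\dots$ with the uniform law $\mu$ on a compact set $A_0\subset\mathbb R^k$, $k\ge2$, of positive Lebesgue measure $\lambda(A_0)$. If $A_0$ is known to lie in a class $\mathcal A$ of compact sets, a maximum likelihood estimator $\hat A_n$ is a member of $\mathcal A$ of least volume containing $Z_1,\dots,Z_n$. For large classes the error is of larger order than $1/n$; see Rényi & Sulanke [17] and Mammen & Tsybakov [15]. For polytopes with a bounded number of vertices Brunel [1] proved the risk bound $O(n^{-1}\log n)$.

Schreiber [19] addressed the limit law at rate $1/n$. His classes are closed, stable under enlargement by dilations, and consist of sets star-shaped about an interior point $0$. Let $R_A$ be the radius-vector function of $A$ on the unit sphere $\mathcal S$, and let $F_A=1-R_A/R_{A_0}$. His main assumption is

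**(REG)** $|F_A(x)-F_A(y)|\le L_0\|F_A\|_\infty|x-y|$ for all $A\in\mathcal A$ and $x,y\in\mathcal S$.

His Theorem 1 identifies the limit of $n(\lambda(A_0)-\lambda(\hat A_n))$ through a Poisson extremal problem over the class $\mathcal F_\infty$ of uniform limits of sequences $n_iF_{A_i}$, $n_i\to\infty$. If this problem has a unique solution, he also obtains limits for $nF_{\hat A_n}$ and $n\lambda(A_0\Delta\hat A_n)$. Condition (REG) is strong: it already fails for the translates of a square.

Poisson limits have since been proved for regression boundaries by Knight [14] and Chernozhukov & Hong [2]. Marynych & Molchanov [16] and Kabluchko, Marynych & Molchanov [12] found the limit of the set of translations, respectively affine maps, under which a convex body covers the sample. Henze & Klatt [11] and Henze [10] treated smallest enclosing balls. Each of these results rests on an explicit first-order description of the model near the truth. We show that for subanalytic classes no such description is needed.

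Write $\mathcal A=\{A_\theta:\theta\in\Theta\}$. We say that $\theta$ *covers* the subsets of $A_\theta$, and put
$$D_\theta=A_0\setminus A_\theta,\qquad a(\theta)=\mu(D_\theta),\qquad g(\theta)=1-\lambda(A_\theta)/\lambda(A_0).$$
Thus $g\le a$ and $\lambda(A_0\Delta A_\theta)=\lambda(A_0)(2a-g)(\theta)$. Define
$$\Lambda_n=\sup\{ng(\theta):\theta\text{ covers }Z_1,\dots,Z_n\},$$
$$W_n=\sup\{na(\theta):g(\theta)\ge0,\ \theta\text{ covers }Z_1,\dots,Z_n\}.$$
Here $\lambda(A_0)\Lambda_n$ is Schreiber's statistic, $W_n$ controls all sets that are at least as likely as $A_0$, and $0\le\Lambda_n\le W_n$. We use two conditions.

**(T)** The sets $\Theta\subset\mathbb R^p$ and $\{(\theta,z):z\in A_\theta\}$ are globally subanalytic.

**(E)** For some $\epsilon_0>0$ the set $\Theta_0=\{g\ge0,\ a\le\epsilon_0\}$ is compact, $g$ is continuous on it, and $\{\theta\in\Theta_0:z\in A_\theta\}$ is closed for each $z$.

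Condition (T) holds for every class described by finitely many polynomial inequalities, Boolean operations and quantifiers. Condition (E) serves only to make the estimator exist. Order $\Theta$ by volume, breaking ties lexicographically. Under (E), let $\hat\theta_n$ be the first element of $\Theta_0$ covering the sample, and let $\hat A_n=A_{\hat\theta_n}$. Under (T), Lemma 1 below with $H=A_0$ shows that $\hat\theta_n$ is the first covering element of the whole of $\Theta$, outside an event of probability $O(e^{-cn})$.

*Definable* will mean definable, with real parameters, in the structure $\mathbb R_{\rm an,exp}$ generated by the globally subanalytic sets and the exponential function. Our main result is the following.

**Theorem 1** *Assume (T) and (E). The following are equivalent:*

1. *$n\lambda(A_0\Delta\hat A_n)$ is tight;*
2. *$n\lambda(A_0\Delta\hat A_n)$ converges in distribution to a finite random variable;*
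3. *there is a random curve $\gamma:[1,\infty)\to\Theta_0$, almost surely definable and with $ta(\gamma(t))$ bounded, such that the total variation distance between the laws of $\hat\theta_n$ and $\gamma(n)$ tends to $0$.*

The sets need not be star-shaped, connected or Lipschitz, the parameter need not be identifiable, and no uniqueness is assumed in the limit. The curve $\gamma$ is constructed explicitly. It solves a Poisson extremal problem in which definable curves take the place of $\mathcal F_\infty$ (Remark 1).

**Corollary 1** *Assume (T), (E) and tightness of $n\lambda(A_0\Delta\hat A_n)$. For every definable $\psi:[1,\infty)\times\Theta\to\mathbb R^r$,*
$$\psi(n,\hat\theta_n)\ \longrightarrow\ \lim_{t\to\infty}\psi(t,\gamma(t))$$
*in distribution in $[-\infty,\infty]^r$. In particular $\Lambda_n$ converges in distribution to $\mathcal T=\lim_t tg(\gamma(t))<\infty$.*

*If moreover the sets are star-shaped about $0\in\operatorname{int}A_0$, then $nF_{\hat A_n}$ converges in distribution for the topology of convergence in measure on $\mathcal S$. Under (REG) it converges in distribution in $C(\mathcal S)$.*

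The corollary applies, for instance, to the Hausdorff distance from $A_0$ and to the error in surface area, each multiplied by any power of $n$. Tightness can be checked by means of a deterministic overlap condition.

**(OV)** There is an integer $m\ge2$ with the following property. For every $\epsilon>0$, among any $\theta_1,\dots,\theta_m$ with $g(\theta_i)\ge0$ and $\epsilon<a(\theta_i)\le2\epsilon$ there is a pair $i\ne j$ with $\mu(D_{\theta_i}\cap D_{\theta_j})\ge\epsilon/m$.

**Theorem 2** *Assume (T). If (OV) fails, then $W_n\to\infty$ in probability. If (OV) holds, then $\sup_nP(W_n>x)\le Ce^{-cx}$, and $W_n$ and $\Lambda_n$ converge in distribution and with all moments. Under (OV) and (E) the same convergence holds for $n\lambda(A_0\Delta\hat A_n)$.*

Theorem 3 in Section 4 deals with star-shaped classes that need not satisfy (T). It replaces (REG) by tightness, uniform integrability and the existence of a pointwise tangent class. It contains the limit law of [19] under an additional hypothesis that the proof in [19] uses tacitly. Without that hypothesis the law is false (Example 1).

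The idea that semialgebraicity makes a tangency condition automatic appears in Drton [7], for likelihood ratios with Gaussian limits. Here the rescaled class need not be compact and the optimum may depend discontinuously on the sample points, so we apply o-minimality to a search algorithm instead. The algorithm adds violated constraints, as in Clarkson [3]. The tail bound in Theorem 2 uses the $\epsilon$-net argument of Haussler & Welzl [9]. A distribution-free criterion for the rate $1/n$ is given by Hanneke [8].

Sections 2 and 3 prove Theorems 1 and 2. Section 4 treats star-shaped classes, and Section 5 gives applications.

## 2 Proof of Theorem 1

We use three known facts.

**(D1)** The structure $\mathbb R_{\rm an,exp}$ is o-minimal [6]: its definable subsets of $\mathbb R$ are finite unions of points and intervals. Consequently definable maps are Borel, and each definable real function on $[1,\infty)$ has a limit in $[-\infty,\infty]$ at infinity [5].

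**(D2)** A definable family of sets has finite Vapnik–Chervonenkis dimension, and one can choose a point definably from each of its nonempty members [5, Chapters 5 and 6].

**(D3)** In a globally subanalytic family of bounded sets of dimension at most $d$, the $d$-dimensional volume is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte, Lion & Rolin [4]). In particular it is definable.

So under (T) the functions $a$ and $g$, and the order on $\Theta$, are definable.

The first three lemmas do not need (T). For them, and in Section 4, we assume only that $\Theta$ is a Borel subset of a Polish space and that $\{(\theta,z):z\in A_\theta\}$ is Borel. The events below are then universally measurable, and choices can be made universally measurably by the Jankov–von Neumann theorem [13, Theorem 18.1].

Let $N$ be Poisson with mean $n$ and independent of the $Z_i$. Then $Z_1,\dots,Z_N$ is a Poisson process of intensity $n\mu$.

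**Lemma 1** *If $\mathcal A$ has VC dimension at most $v$, then for Borel $H\subset A_0$ and $s>0$*
$$P\big(\text{some }\theta\text{ with }n\mu(D_\theta\cap H)\ge s\text{ covers }Z_1,\dots,Z_n\big)\le C_v(1+n\mu(H))^v2^{-s}.$$

**Proof** An integer mean of a Poisson law is also a median. Hence $P(N\le n)\ge1/2$, and it suffices to treat the Poisson process. Take an independent copy of it. Given a covering $\theta$ as in the statement, the copy has at least $s-1$ points in $D_\theta\cap H$ with probability at least $1/2$.

Now condition on the $M$ points of the superposition that lie in $H$. By Sauer's lemma the sets $D_\theta$ have at most $(M+1)^v$ traces on them. A trace of size at least $s-1$ belongs entirely to the copy with probability at most $2^{1-s}$. Finally, $E(M+1)^v\le C_v(1+n\mu(H))^v$. $\square$

**Lemma 2** *Let $B\subset\Theta$ be Borel, with $na\le K$ on $B$. Outside an event of probability at most $K/\sqrt n$, some element of $B$ covers $Z_1,\dots,Z_n$ if and only if some element covers $Z_1,\dots,Z_N$. If first covering elements exist, they coincide outside an event of at most this probability.*

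**Proof** Choose an element covering the smaller sample, the first one where applicable. Each of the $|N-n|$ further points is left uncovered with probability at most $K/n$, and $E|N-n|\le\sqrt n$. $\square$

We now describe the algorithm. Let $\Pi_t$ be a Poisson process of intensity $t\mu$, and let $ta\le K$ on a Borel set $B\subset\Theta$. A *search of $B$* keeps an inspected region $U$ and the list $\xi$ of the points of $\Pi_t$ in $U$. Initially these are empty or inherited from earlier searches. The search repeats two steps.

1. If no element of $B$ covers $\xi$, stop with output $\dagger$. Otherwise choose $\theta\in B$ covering $\xi$.
2. Inspect $Q=D_\theta\setminus U$: add $Q$ to $U$ and append the points of $\Pi_t\cap Q$ to $\xi$ in random order. If there are no such points, stop with output $\theta$.

**Lemma 3** *Given the past, the points found in an inspection form a Poisson process of intensity $t\mu$ on $Q$. The expected number of inspections is at most $e^K$.*

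*The output is $\dagger$ if no element of $B$ covers $\Pi_t$, and otherwise it covers $\Pi_t$. If step 1 always takes the first element covering $\xi$, the output is the first element of $B$ covering $\Pi_t$.*

**Proof** Each $Q$ is determined by the past. By induction, given the past, $\Pi_t$ is a Poisson process off $U$. Since $t\mu(Q)\le K$, each inspection ends the search with conditional probability at least $e^{-K}$.

The chosen $\theta$ covers $\xi=\Pi_t\cap U$, so it covers $\Pi_t$ exactly when $Q$ contains no point. The remaining claims follow because every element covering $\Pi_t$ also covers $\xi$. $\square$

The next step is to run the searches for all $t$ with the same random input.

**Lemma 4** *Let $(Q_w)$ be a globally subanalytic family of subsets of $A_0$. There is a definable map $\rho(w,u)$, $u\in(0,1)^k$, with the following property. Whenever $\mu(Q_w)>0$, the map $\rho(w,\cdot)$ takes values in $Q_w$ and sends the uniform law to the uniform law on $Q_w$.*

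**Proof** We use the transformation of Rosenblatt [18]. Given $z_1,\dots,z_{i-1}$, let $G_i(s)$ be the $(k-i+1)$-dimensional volume of
$$\{(y_i,\dots,y_k):y_i\le s,\ (z_1,\dots,z_{i-1},y_i,\dots,y_k)\in Q_w\},$$
and set $z_i=\inf\{s:G_i(s)\ge u_iG_i(\infty)\}$. By (D3) these operations are definable in all variables. They are the successive conditional quantile transforms, so $z$ is uniform on $Q_w$ when $u$ is uniform. For the null set of $u$ on which some $G_i(\infty)$ vanishes or $z\notin Q_w$, use a point of $Q_w$ chosen by (D2). $\square$

**Lemma 5** *Assume (T). For each $K\in\mathbb N$ let $(B_t^K)_{t\ge1}$ be a definable family of subsets of $\Theta$ with $ta\le K$ on $B_t^K$. For each $K$ and each length of $\xi$, fix a rule for step 1 that is definable in $(t,\xi)$. Then one probability space carries random functions $\gamma^K:[1,\infty)\to\Theta\cup\{\dagger\}$ such that:*

*(i) for each $t$, the sequence $(\gamma^K(t))_K$ has the law of the outputs of successive searches of $B_t^1,B_t^2,\dots$ run on $\Pi_t$;*

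*(ii) almost surely every $\gamma^K$ is definable.*

**Proof** Take unit rate Poisson counting processes $N_{K,j}$ on $[0,\infty)$ and uniform vectors $V_{K,j,i}$ in $(0,1)^k$, all independent. Every region to be inspected has the form
$$Q_w=D_{\theta_l}\setminus(D_{\theta_1}\cup\dots\cup D_{\theta_{l-1}}),\qquad w=(\theta_1,\dots,\theta_l).$$
For each $l$ these regions form a globally subanalytic family; let $\rho_l$ be its map from Lemma 4. In the $j$-th inspection of the $K$-th search, declare the points found to be
$$\rho_l(w,V_{K,j,i}),\qquad 1\le i\le N_{K,j}(t\mu(Q_w)).$$
Let $\gamma^K(t)$ be the resulting output. Each inspection uses fresh variables, so (i) follows from Lemma 3.

Almost surely $J_K=\min\{j:N_{K,j}(K)=0\}$ is finite for every $K$. Fix such a realization. Since $t\mu(Q_w)\le K$, the $K$-th search makes at most $J_K$ inspections, *simultaneously for all $t$*. Moreover, $N_{K,j}$ restricted to $[0,K]$ is a step function with finitely many jumps, hence definable. Only finitely many of the vectors $V_{K,j,i}$ can be used in the first $K$ searches, and they are now constants.

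Induction on the inspections therefore gives a finite definable partition of $[1,\infty)$ with two properties. On each part, the stopping decisions and the numbers of points found in the first $K$ searches are constant. On each part, the chosen parameters and the points found are definable functions of $t$. This proves (ii). $\square$

**Corollary 2** *Assume (T). If $(B_t)$ is a definable family with $ta\le K$ on $B_t$, then the probability that some element of $B_n$ covers $Z_1,\dots,Z_n$ converges as $n\to\infty$.*

**Proof** We may take $K\in\mathbb N$. Apply Lemma 5 with $B_t^K=B_t$, all other families empty, and rules given by (D2). By (D1), the indicator of $\gamma^K(t)\ne\dagger$ is almost surely constant for large $t$. Bounded convergence and Lemma 2 finish the proof. $\square$

**Proof of Theorem 1** By (D1), statement 3 implies statement 2, which implies statement 1. Assume statement 1, so that
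$$q(K):=\limsup_nP(na(\hat\theta_n)>K)\to0\qquad(K\to\infty).$$

Put $B_t^K=\{\theta\in\Theta_0:ta(\theta)\le K\}$. By (E) and Fatou's lemma, $a$ is lower semicontinuous on $\Theta_0$. Hence the elements of $B_t^K$ covering a given finite subset of $A_0$ form a compact set. This set contains a parameter of $A_0$, so it has a first element. Taking that element is a definable rule, and we let $\gamma^K$ be the curves that Lemma 5 provides for it.

Let $\hat\theta_n^K$ be the first element of $B_n^K$ covering $Z_1,\dots,Z_n$. By Lemmas 2, 3 and 5, for fixed $K<L$ the total variation distance between the laws of
$$(\hat\theta_n^K,\hat\theta_n^L)\qquad\text{and}\qquad(\gamma^K(n),\gamma^L(n))\tag{1}$$
tends to zero. Also $\hat\theta_n^K=\hat\theta_n^L=\hat\theta_n$ whenever $na(\hat\theta_n)\le K$.

By (D1), either $\gamma^K(t)=\gamma^L(t)$ for all large $t$, or $\gamma^K(t)\neq\gamma^L(t)$ for all large $t$. Call the second event $\Omega_{K,L}$. By (1),
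$$P(\Omega_{K,L})=\lim_nP(\gamma^K(n)\ne\gamma^L(n))\le q(K).$$
The sets $B_t^K$ increase with $K$, and each output is the first element of its set covering all points found. So equality of $\gamma^K(t)$ and $\gamma^L(t)$ forces equality of all intermediate outputs. Thus $\Omega_{K,L}$ increases with $L$, and $P(\bigcup_L\Omega_{K,L})\le q(K)$.

Let $K^*$ be the least $K$ for which no $\Omega_{K,L}$ occurs. Then $P(K^*>K)\le q(K)$, so $K^*$ is almost surely finite. Set $\gamma=\gamma^{K^*}$. This curve is definable and satisfies $ta(\gamma(t))\le K^*$.

On $\{K^*\le K\}$ we have $\gamma(n)=\gamma^K(n)$ for large $n$. Comparing the laws of $\hat\theta_n$, $\hat\theta_n^K$, $\gamma^K(n)$ and $\gamma(n)$ in turn, we obtain
$$\limsup_n d_{TV}(\hat\theta_n,\gamma(n))\le2q(K).$$
Letting $K\to\infty$ proves statement 3. $\square$

**Proof of Corollary 1** The first assertion follows from (D1) and statement 3. By Lemma 1, $\Lambda_n=ng(\hat\theta_n)$ with probability tending to one.

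In the star-shaped case, $tF_{A_{\gamma(t)}}(x)$ is definable in $t$ and so has a limit for every $x$. Let $\tau$ be the law of $Z_1/|Z_1|$. Since $|1-r|\le|1-r^k|$ for $r\ge0$,
$$\int|F_{A_\theta}|\,d\tau\le\lambda(A_0\Delta A_\theta)/\lambda(A_0)=(2a-g)(\theta).\tag{2}$$
By Fatou's lemma the limit is finite almost everywhere, which gives convergence in measure.

Under (REG), $|F_A|\ge\|F_A\|_\infty/2$ on a spherical cap of fixed radius. The density of $\tau$ is bounded below, so (2) yields
$$\|F_{A_\theta}\|_\infty\le C(2a-g)(\theta).\tag{3}$$
The functions $tF_{A_{\gamma(t)}}$ are then bounded and equi-Lipschitz, and they converge uniformly. $\square$

**Remark 1** The construction has a form free of $t$. Consider germs at infinity. An inspection of a germ $(Q_t)$ produces a Poisson number of point germs, with mean $\lim_t t\mu(Q_t)$. Indeed, this limit depends only on earlier variables, so almost surely it is not a jump time of the counting process in use.

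Let $\Xi$ be the countable set of all point germs produced. Then
$$\mathcal T=\max_\eta\ \lim_{t\to\infty}tg(\eta(t)),$$
where $\eta$ ranges over the definable curves in $\Theta_0$ with $ta(\eta(t))$ bounded that eventually cover each germ in $\Xi$.

The curve $\gamma$ is admissible because it has the same germ as $\gamma^K$ for all $K\ge K^*$. If $\eta$ is admissible and $K$ is large, then for large $t$ the point $\eta(t)$ lies in $B_t^K$ and covers the points found in the first $K$ searches. Hence $g(\eta(t))\le g(\gamma^K(t))$.

## 3 The overlap condition

**Proof of Theorem 2** Call $\{g\ge0,\ \epsilon<a\le2\epsilon\}$ the *$\epsilon$-shell*.

Suppose (OV) holds. In a nonempty $\epsilon$-shell choose a maximal collection whose sets $D_\theta$ have pairwise intersections of $\mu$-measure less than $\epsilon/m$. It has fewer than $m$ elements, so the union $H$ of these sets satisfies $\mu(H)\le2m\epsilon$. By maximality, $\mu(D_\theta\cap H)\ge\epsilon/m$ throughout the shell.

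By (D2) and Lemma 1, the shell contains a covering element with probability at most $C(1+2mn\epsilon)^v2^{-n\epsilon/m}$. Summing over $\epsilon=2^jx/n$, $j\ge0$, gives the tail bound for $x\ge1$, and hence for all $x$.

For $u\ge0$, apply Corollary 2 to the families
$$\{tg>u,\ ta\le K\}\qquad\text{and}\qquad\{g\ge0,\ u<ta\le K\}.$$
The resulting probabilities differ from $P(\Lambda_n>u)$ and $P(W_n>u)$, respectively, by at most $Ce^{-cK}$. Hence these two sequences converge for every $u$, and the tail bound gives convergence in distribution and of moments. Under (E) we have $n\lambda(A_0\Delta\hat A_n)\le2\lambda(A_0)W_n$, so Theorem 1 gives the last assertion.

For the other case, let $E_m$ be the set of $\epsilon$ at which the property in (OV) fails for the given $m$. The sets $E_m$ are definable and decrease with $m$. If $D_1,\dots,D_m$ witness $\epsilon\in E_m$, the Cauchy–Schwarz inequality gives
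$$(m\epsilon)^2\le\sum_{i,j}\mu(D_i\cap D_j)\le3m\epsilon.$$
Therefore
$$E_m\subset(0,3/m].\tag{4}$$
If (OV) fails, all $E_m$ are nonempty, so each accumulates at $0$. By (D1), each contains an interval $(0,\epsilon_m)$.

Fix $x>0$ and $m$. For large $n$ take witnesses $D_1,\dots,D_m$ for $\epsilon=x/n$, and write $a_i=\mu(D_i)$ and $c_{ij}=\mu(D_i\cap D_j)$. The variable
$$X=\frac1m\sum_i(1-a_i)^{-n}\mathbf 1\{D_i\text{ contains no sample point}\}$$
has mean $1$. Since $(a_i-c_{ij})(a_j-c_{ij})\ge0$,
$$\frac{1-a_i-a_j+c_{ij}}{(1-a_i)(1-a_j)}\le\frac1{1-c_{ij}}\le e^{2c_{ij}}$$
for large $n$. It follows that $EX^2\le e^{4x}/m+e^{2x/m}$. Now $P(W_n>x)\ge P(X>0)\ge1/EX^2$. Letting $n\to\infty$ and then $m\to\infty$ completes the proof. $\square$

## 4 The star-shaped case

In this section we drop (T) and (E). The sets $A_\theta$ are star-shaped about $0\in\operatorname{int}A_0$, and $\hat A_n=A_{\hat\theta_n}$ is any measurable covering set of least volume, which we assume to exist. Put
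$$f_\theta=1-(R_{A_\theta}/R_{A_0})^k,$$
so that $g(\theta)=\int f_\theta\,d\tau$ and $a(\theta)=\int f_\theta^+\,d\tau$. Consider the sets
$$\mathcal G_n=\{(nf_\theta,ng(\theta),na(\theta)):\theta\in\Theta\}\subset[-\infty,\infty]^{\mathcal S}\times\mathbb R^2,$$
with the product topology. Let $\mathcal G_\infty$ be the closed set of points each of whose neighbourhoods meets infinitely many $\mathcal G_n$. Our conditions are as follows.

**(TAN)** Each neighbourhood of each point of $\mathcal G_\infty$ meets $\mathcal G_n$ for all large $n$.

**(UI)** For every $K$ we have $\lim_{h\to\infty}\limsup_n\kappa_n(K,h)=0$, where
$$\kappa_n(K,h)=\sup\Big\{\int(nf_\theta-h)^+d\tau:g(\theta)\ge0,\ na(\theta)\le K\Big\}.$$

Under (T), condition (TAN) is automatic. A basic neighbourhood involves finitely many coordinates, so the set of real $t$ for which it meets $\mathcal G_t$ is definable, and (D1) applies.

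Let $\Pi$ be a Poisson process on $\mathcal S\times[0,\infty)$ of intensity $\tau(dx)\,dy$. For a configuration $\xi$, write $f\le\xi$ if $f(x)\le y$ for all $(x,y)\in\xi$.

**Theorem 3** *Assume (TAN), (UI) and tightness of $n\lambda(A_0\Delta\hat A_n)$. Then*
$$\mathcal T=\sup\{b:(f,b,c)\in\mathcal G_\infty,\ f\le\Pi\}$$
*is an almost surely finite random variable, and $\Lambda_n\to\mathcal T$ in distribution.*

*On a suitable probability space the convergence holds in probability. Along any subsequence on which it holds almost surely, the triples $(nf_{\hat\theta_n},\Lambda_n,na(\hat\theta_n))$ almost surely have cluster points, and each of these solves the extremal problem defining $\mathcal T$.*

**Proof** The map
$$z\mapsto\Big(\frac z{|z|},\ n\Big(1-\frac{|z|^k}{R_{A_0}(z/|z|)^k}\Big)\Big)$$
sends $n\mu$ to $\tau(dx)\,dy$ on $\mathcal S\times[0,n]$. It turns $z\in A_\theta$ into $nf_\theta(x)\le y$. For $n\le\infty$ put
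$$T_n^K(\xi)=\sup\{b:(f,b,c)\in\mathcal G_n,\ c\le K,\ f\le\xi\}\in[0,K].$$
Let $\Pi_h$ be the part of $\Pi$ with $y\le h$, and let $\xi+\delta$ denote $\xi$ shifted upwards by $\delta>0$.

The space $[-\infty,\infty]^{\mathcal S}\times[0,K]^2$ is compact. Taking cluster points of near-maximizers, we obtain for finite $\xi$
$$\limsup_nT_n^K(\xi)\le T_\infty^K(\xi).$$
The same compactness gives $T_\infty^K(\Pi_h+\delta)\downarrow T_\infty^K(\Pi)$ as $h\uparrow\infty$ and $\delta\downarrow0$. Condition (TAN) gives
$$T_\infty^K(\xi)\le\liminf_nT_n^{K+1}(\xi+\delta)$$
for finite $\xi$. Together these relations show that
$$\mathcal T=\sup_K\inf_{h,\delta}\limsup_nT_n^K(\Pi_h+\delta)=\sup_K\inf_{h,\delta}\liminf_nT_n^K(\Pi_h+\delta).\tag{5}$$
We may restrict $K$, $h$ and $1/\delta$ to integers, so $\mathcal T$ is measurable.

For the upper bound, list the points $(x_i,y_i)$ of $\Pi$ by increasing height. The points $(x_i,ny_i/y_{n+1})$, $i\le n$, taken in random order, have the law of the transformed sample. We use this coupling. Since $y_{n+1}/n\to1$, almost surely for large $n$ every covering $\theta$ satisfies $nf_\theta\le\Pi_h+\delta$. On $\{na(\hat\theta_n)\le K\}$ we then have $\Lambda_n\le T_n^K(\Pi_h+\delta)$. By (5) and tightness,
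$$(\arctan\Lambda_n-\arctan\mathcal T)^+\to0\quad\text{in probability}.\tag{6}$$

For the lower bound, fix $u\ge0$ and search the set $\{ng>u,\ na\le K\}$ on $\Pi$. Suppose $T_n^K(\Pi)\le u<T_n^K(\Pi_h)$. Then the points found exclude every element of this set, whereas $\Pi_h$ does not. So some point above height $h$ is found. Each inspection finds such a point with conditional probability at most $\kappa_n(K,h)$. By Lemma 3,
$$P\big(T_n^K(\Pi)\le u<T_n^K(\Pi_h)\big)\le e^K\kappa_n(K,h).$$
This estimate takes the place of the equicontinuity used in [19].

The process $\Pi_h+\delta$ has the law of $\Pi_{h+\delta}$ conditioned to have no point below height $\delta$, an event of probability $e^{-\delta}$. Using Lemma 2, we get
$$P(\Lambda_n>u)\ge e^{-\delta}P\big(T_n^K(\Pi_h+\delta)>u\big)-e^K\kappa_n(K,h)-K/\sqrt n.$$
Let $n\to\infty$, then $h\to\infty$ and $\delta\to0$, and finally $K\to\infty$. By Fatou's lemma, (UI) and (5),
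$$\liminf_nP(\Lambda_n>u)\ge P(\mathcal T>u).$$
Since $\Lambda_n$ is tight, $\mathcal T$ is finite. Moreover $\liminf_nE\arctan\Lambda_n\ge E\arctan\mathcal T$, which together with (6) proves convergence in probability.

Along any fixed subsequence, tightness gives $\liminf na(\hat\theta_n)<\infty$ almost surely, so cluster points exist. They belong to $\mathcal G_\infty$ and satisfy $f\le\Pi$. Their second coordinate is $\mathcal T$ if $\Lambda_n\to\mathcal T$ along the subsequence. $\square$

We now compare this result with [19].

**Lemma 6** *Under (REG), condition (UI) holds, $W_n$ is tight, and*
$$\mathcal G_\infty=\Big\{\Big(kF,\ k\!\int F\,d\tau,\ k\!\int F^+d\tau\Big):F\in\mathcal F_\infty\Big\}.$$
*Condition (TAN) then says that each $F\in\mathcal F_\infty$ is a uniform limit of $nF_{A_n}$, $A_n\in\mathcal A$, along the whole sequence $n$.*

**Proof** Where $ng$ and $na$ are bounded, (3) shows that the functions $nF_{A_\theta}$ are bounded and equi-Lipschitz, and that $nf_\theta=knF_{A_\theta}+O(1/n)$. On such families pointwise and uniform convergence agree. This gives every claim except tightness.

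Let $g(\theta)\ge0$ and $F=F_{A_\theta}$. Since $f_\theta\le kF$, (3) gives $\|F\|_\infty/(2C)\le a(\theta)\le k\max F$. By (REG), $f_\theta\ge F\ge a(\theta)/(2k)$ on a cap of fixed radius, and hence on one of finitely many fixed caps. For each of these caps take the lowest transformed sample point above it. Then $W_n$ is at most $2k$ times the largest of these heights, which is tight. $\square$

Thus Theorem 3 contains the limit law of [19], provided the limits defining $\mathcal F_\infty$ can be taken along the whole sequence. Our $\mathcal T$ is $k$ times the variable so denoted there. This proviso is used at the end of the proof of Lemma 5 in [19], but it does not follow from the stated hypotheses.

**Example 1** Let $A_0$ be the unit disc, let $\epsilon_j=2^{-j^2}$ for $j\ge1$, and define $B_j$ by $F_{B_j}(x)=\epsilon_j(1+x_1)/2$. Let $\mathcal A$ consist of the sets $\alpha A_0$ and $\alpha B_j$ with $\alpha\ge1$. The function $F_{\alpha B_j}$ has Lipschitz constant $\alpha\epsilon_j/2$ and norm at least $\alpha\epsilon_j/2$. So all hypotheses of [19] hold, with $L_0=1$.

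Along $n=2^{j^2}$, the set $B_j$ has $na=ng\to1$. Hence $\liminf P(\Lambda_n>1/2)\ge e^{-1}$ along this sequence.

Now take $n=2^{j^2+j}$. By (3), the sets $\alpha B_i$ with $i\le j$ and $g\ge0$ have $na\ge c2^j$. As $W_n$ is tight, with probability tending to one none of them covers the sample. All remaining sets have $ng\le2n\epsilon_{j+1}=2^{-j}$. So $\Lambda_n\to0$ in probability along this sequence, and $\Lambda_n$ has no limit law.

## 5 Polytopes and affine images

Let $A_0$ be subanalytic and equal to the closure of its interior. Outside a set of dimension at most $k-2$, its boundary is a smooth hypersurface with outer unit normal $\nu$. A *patch* is a nonempty, relatively compact, relatively open subset $\Sigma$ of this hypersurface. Put
$$\Sigma[s]=\{x-r\nu(x):x\in\Sigma,\ 0<r<s\}.$$

**Lemma 7** *Suppose every sequence $\theta_j$ with $g(\theta_j)\ge0$ and $0<a(\theta_j)\to0$ has a subsequence along which $\Sigma[c\,a(\theta_j)]\subset D_{\theta_j}$, for some patch $\Sigma$ and some $c>0$. Then (OV) holds.*

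**Proof** Take a countable base of patches $\Sigma_1,\Sigma_2,\dots$. There is a $j$ such that each $\theta$ with $g(\theta)\ge0$ and $0<a(\theta)<1/j$ satisfies $\Sigma_i[a(\theta)/j]\subset D_\theta$ for some $i\le j$. Otherwise a sequence of counterexamples, one for each $j$, would contradict the hypothesis.

For small $\epsilon$, two of any $j+1$ elements of the $\epsilon$-shell therefore share a layer $\Sigma_i[\epsilon/j]$, of measure at least $c'\epsilon$. With (4), this shows that $E_m$ is empty for large $m$. $\square$

**Corollary 3** *Conditions (T), (E) and (OV), and hence the convergence statements of Theorems 1 and 2, hold in each of the following cases.*

*(a) $A_0$ is a convex polytope with exactly $r$ vertices, and $\mathcal A$ consists of the convex hulls of $r$ points.*

*(b) $A_0$ is a compact subanalytic set equal to the closure of its interior, and $\mathcal A=\{\theta A_0:\theta\in G\}$ for a closed semialgebraic subgroup $G$ of the affine group.*

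*In particular, $nE\lambda(A_0\Delta\hat A_n)$ has a finite limit in both cases.*

**Proof** Condition (T) is clear. In both cases $a$ and $g$ are continuous and $\{\theta:z\in A_\theta\}$ is closed. We take $\epsilon_0=1/2$, check that $\Theta_0$ is compact, and apply Lemma 7.

(a) A convex set with $a\le1/2$ contains a ball of fixed radius lying in $A_0$. If also $g\ge0$, it lies in a fixed bounded set. This gives (E).

A sequence as in Lemma 7 converges to $A_0$ in the Hausdorff metric. If $p_1,\dots,p_r$ are the vertices of $A_0$, we can therefore write its terms as $\operatorname{conv}\{p_i+\delta_jw_i^j\}$, where $\delta_j\to0$ and $\max_i|w_i^j|=1$. Pass to a subsequence with $w_i^j\to w_i$. We have $a(\theta_j)=O(\delta_j)$.

On each facet, let $\phi$ be the least concave function satisfying $\phi(p_i)\ge\langle w_i,\nu\rangle$ at the vertices of that facet. Locally uniformly over the relative interior of the facet, $\partial A_{\theta_j}$ lies at signed height $\delta_j(\phi+o(1))$. The lower bound comes from convex combinations of the displaced vertices of the facet. For the upper bound, a combination lying within $O(\delta_j)$ of the facet gives weight $O(\delta_j)$ to the other vertices, and these only lower its height. Consequently
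$$\lambda(A_{\theta_j})-\lambda(A_0)=\delta_j\Big(\int_{\partial A_0}\phi+o(1)\Big),$$
so $\int_{\partial A_0}\phi\le0$.

On each facet $\phi$ is continuous and equals $\langle w_i,\nu\rangle$ at $p_i$. Since the facet normals at a vertex span $\mathbb R^k$, $\phi$ is not identically zero. Hence it is bounded above by a negative constant on some patch, as Lemma 7 requires.

(b) For $\theta\in\Theta_0$ we have $1/2\le|\det\theta|\le1$, and $\theta$ maps a subset of $A_0$ of volume at least $\lambda(A_0)/2$ into $A_0$. Such subsets have width bounded below in every direction, so $\theta$ is bounded. This gives (E).

The set $\{\theta\in\Theta_0:a(\theta)=0\}$ is the stabilizer $G_0$ of $A_0$, a compact Lie group. Let $\mathfrak m$ be a complement of its Lie algebra in that of $G$, and regard elements of $\mathfrak m$ as affine vector fields. A sequence as in Lemma 7 approaches $G_0$, so $\theta_jA_0=e^{X_j}A_0$ with $X_j\in\mathfrak m$ and $X_j\to0$. Pass to a subsequence with $X_j/|X_j|\to X$. Then $a(\theta_j)=O(|X_j|)$, and $g\ge0$ gives $\operatorname{div}X\le0$.

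Suppose $\langle X,\nu\rangle\ge0$ on the whole smooth part of the boundary. The divergence theorem then forces $\langle X,\nu\rangle=0$ there. So the distributional derivative of $\mathbf 1_{A_0}$ along $X$ vanishes, and the flow of $X$ preserves $A_0$. This is impossible for $X\in\mathfrak m\setminus\{0\}$. Hence $\langle X,\nu\rangle\le-c<0$ on some patch, and Lemma 7 applies. $\square$

In case (b) the set $A_0$ may have holes, cusps and several components. The last example shows that (REG) cannot simply be deleted from the formula in [19].

**Example 2** Let $A_0=[-1,1]^2$ and
$$A_\theta=\{z:\langle z,e_j\rangle\le\theta_j,\ j=1,\dots,8\},\qquad\theta\in[1/2,2]^8,$$
where the $e_j$ are the unit vectors at angles $j\pi/4$. Conditions (T) and (E) hold. Each $D_\theta$ is a union of eight caps, and caps in the same direction are nested. Among any nine parameters, two have their largest cap in the same direction. This gives (OV) with $m=9$.

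With probability tending to one, the estimator moves each of the eight lines inwards until it meets the sample. Caps of measure $O(1/n)$ in different directions overlap in measure $o(1/n)$. Hence $\Lambda_n$ converges to a sum of eight independent standard exponential variables.

On the other hand, a uniform limit of functions $nF_{A_n}$ is continuous and is constant over each side of the square. So $\mathcal F_\infty$ consists of constants, and the extremal problem of [19] gives a single exponential variable. The corners are cut at depth of order $n^{-1/2}$, and (UI) fails, but Theorem 1 applies.

## 6 Concluding remarks

The proof of Theorem 1 uses subanalyticity only to place the class, and the volumes of sections of the inspected regions, in one o-minimal structure. It therefore applies to any other class for which such a structure is available. In general the limit law is specified by the construction in Remark 1 rather than by a closed formula.

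Our results concern the rate $1/n$. Condition (OV) is necessary for the tightness of $W_n$, but we do not claim that it is necessary for the tightness of a particular estimator. When $n\lambda(A_0\Delta\hat A_n)$ is not tight, the number of inspections is no longer under control, and we obtain no limit law for the estimator. We do not know whether, under (T) alone, $\Lambda_n$ always converges in distribution in $[0,\infty]$.
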